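# Exact Approximation Exponents for Beckmann's Parametric Transport Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beckmann's quadratic flux problem turns a path of probability densities into a velocity field and a transport map. We determine the number of bits, and the size of ReQU networks with bounded weights and slowly growing depth, needed to approximate them uniformly to accuracy $\varepsilon$. The source is fixed. The targets range over a ball of densities bounded away from zero, of non-integer Hölder order $s>1$ jointly in $q\ge0$ parameters and $d\ge2$ variables on a bounded regular domain. Put $D=d+q$. For the linear path both numbers are $\varepsilon^{-p+o(1)}$, with $p=D/s$ for the velocity field and $p=\max\{(D-1)/s,\,D/(s+1)\}$ for the map. No uniformly bounded choice of continuous velocity fields for this path has a smaller exponent. For $s>D-1$, no choice of transport maps has a smaller exponent than Beckmann's maps, although these are unbounded in every Hölder norm of order above $s$. For the Fisher–Rao path the bit exponent of the map is $\max\{(D-1)/s,\,D/(s+\frac12)\}$, so this map needs polynomially larger networks when $s>(D-1)/2$.

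## 1. Introduction

Error bounds for generative models depend on how large a network must be to represent a transport map, or a velocity field whose flow is such a map. Usually one proves Hölder regularity and then invokes an approximation theorem, such as that of Belomestny et al. [3] for the activation $\mathrm{ReQU}(t)=t_+^2$. Regularity of order $r$ in $D$ variables gives accuracy $\varepsilon$ with about $\varepsilon^{-D/r}$ weights. Maps that gain a derivative over the densities, as in the theorems of Caffarelli [5] and of Dacorogna and Moser [7], therefore appear cheaper than maps that do not.

Gottschalk and Riedlinger [11] carry out this programme for Beckmann's problem with quadratic cost, whose flow along the linear path is Moser's construction [17]. Densities in $C^{k,\alpha}$ give a velocity field and a map in $C^{k,\alpha}$. For densities that also depend on $q$ parameters, they prove joint regularity of order $\lfloor k/2\rfloor+\alpha$. This yields uniform approximation of the velocity with $\varepsilon^{-D/(\lfloor k/2\rfloor+\alpha)}$ weights, where $D=d+q$. They also extend the construction to other paths, including the Fisher–Rao path.

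In this article we find the best possible exponents in the uniform norm. For $s=k+\alpha>1$ and $d\ge2$, under Assumptions 2.1, they are as follows.

| Object | Exponent | Exact for |
|---|---|---|
| Flux, linear path | $\max\{q/s,\ D/(s+1)\}$ | entropy and networks |
| Map, linear path | $\max\{(D-1)/s,\ D/(s+1)\}$ | entropy and networks |
| Map, Fisher–Rao path | $\max\{(D-1)/s,\ D/(s+\frac12)\}$ | entropy (lower bound for networks) |
| Velocity, linear path | $D/s$ | entropy and networks |

The first exponent is also a lower bound for every choice of transport maps. The last is a lower bound for every uniformly bounded choice of continuous velocities along the linear path. For example, if $d=3$, $q=1$ and $s=7/2$, the exponent in [11] is $8/3$. The velocity has exponent $8/7$, the Fisher–Rao map has entropy exponent $1$, and the map of the linear path has exponent $8/9$, which no transport map can improve.

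The exponents of the maps cannot be obtained from isotropic regularity (Remark 5.6). On the linear path the flux is constant in time, and the map gains one derivative along its streamlines. For $s>D-1$ this is worth as much as a derivative in every direction. The difficulty is that the streamlines depend on the target and degenerate on the zero set of the flux, on which we make no assumption. On the Fisher–Rao path the flux can turn in time. Trajectories then cross each point in many directions, and the map encodes an X-ray transform of the target. The gain of one half is the smoothing order of that transform [18].

Several ingredients have precedents. Knothe–Rosenblatt maps gain a derivative in fixed coordinate directions, which Wang and Marzouk [20] use in density estimation. Our upper bound combines hyperbolic cross approximation [10] with the idea, familiar from bandelets [14], of encoding a vector field first and then approximating along it. Integration along curves is known to replace $d$ by $d-1$ in statistical rates for integral curves [12] and rectified flows [15]. Description lengths of general time-dependent fields and of their flows are compared in [22], where the flow saves the cost of the time variable. Here time costs nothing, and the saving is spatial. Streamlines of autonomous fluxes also underlie the one-step generators of [13], which concern singular targets. We know of no earlier determination of the exponents of Beckmann's maps.

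Section 2 fixes the setting. Section 3 proves regularity along streamlines, and Section 4 turns it into networks. Section 5 contains the lower bounds and the main theorem for the linear path. Section 6 treats general paths and the Fisher–Rao example, and Section 7 concludes. Elementary facts on networks are in Appendix A.

**Notation.** Points of $\mathbb R^D$ are $z=(\theta,x)\in\mathbb R^q\times\mathbb R^d$. The operators $\nabla$, $\nabla\cdot$ and $\Delta$ act on $x$ only. We identify $\mathbb R^d$ with $\{0\}\times\mathbb R^d$, so flows act on $z$ and leave $\theta$ fixed. For a flow $\Phi$, the symbol $\nabla\Phi$ denotes its $d\times d$ spatial Jacobian. For non-integer $r$, the space $C^r$ is the joint Hölder space. When $r>1$, bounds in $C^r$ are preserved by products, compositions, flows over bounded times, and the inverse and implicit function theorems. Constants $c,C>0$ never depend on the target or on the scales $\varepsilon,\delta,h$.

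## 2. Beckmann Flows and Their Complexity

The following assumptions hold throughout.

**Assumptions 2.1.** Let $d\ge2$, $q\ge0$, $D=d+q$, and $s=k+\alpha$ with an integer $k\ge1$ and $\alpha\in(0,1)$.

- A1) $\Omega\subset\mathbb R^d$ is bounded, open and connected, with $C^{k+2,\alpha}$ boundary. We set $Z=[0,1]^q\times\overline\Omega$.
- A2) The source $\rho_\nu\in C^s(Z)$ is fixed and positive, and $\int_\Omega\rho_\nu(\theta,x)\,dx=1$ for all $\theta$.
- A3) The target ranges over the set $\mathcal P$ of all $\rho_\mu$ with the same normalization, $\rho_\mu\ge\kappa$ and $\|\rho_\mu\|_{C^s}\le K$. Here $0<\kappa<\min\rho_\nu$ and $K>\|\rho_\nu\|_{C^s}$.

For $g$ on $\Omega$, let $\mathcal Rg=\nabla u$, where $\Delta u=g-|\Omega|^{-1}\int_\Omega g$ with zero Neumann data. The Schauder and $W^{2,p}$ estimates [1] give
$$\|\mathcal Rg\|_{C^{j+1,\beta}}\le C\|g\|_{C^{j,\beta}}\quad(0\le j\le k,\ 0<\beta\le\alpha),\qquad \|\mathcal Rg\|_\infty\le C\|g\|_\infty. \tag{2.1}$$
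On functions on $Z$, the operator acts for each $\theta$ separately.

The linear path and the Fisher–Rao path are, respectively,
$$\rho_t=(1-t)\rho_\nu+t\rho_\mu,\qquad \rho_t=\frac{\rho_\nu^{1-t}\rho_\mu^t}{\int_\Omega\rho_\nu^{1-t}\rho_\mu^t\,dx}.$$
The flux of least $L^2$ norm along a path, its velocity field and its flow are given by
$$w_t=-\mathcal R\dot\rho_t,\qquad \xi_t=w_t/\rho_t,\qquad \partial_t\Phi_t=\xi_t\circ\Phi_t,\quad\Phi_0=\mathrm{id}.$$
The *Beckmann map* $\Phi=\Phi_1$ transports the source to the target for every $\theta$; see [11]. For the linear path, $w=\mathcal R(\rho_\nu-\rho_\mu)$ does not depend on $t$.

**Definition 2.2.** Let $\mathcal F$ be a family of functions on $Z$ or $[0,1]\times Z$, with the uniform norm.

- The *entropy* $\mathcal H(\varepsilon,\mathcal F)$ is the logarithm of the least number of sets of diameter at most $\varepsilon$ that cover $\mathcal F$.
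- The *network size* $\mathcal N(\varepsilon,\mathcal F)$ is the least $N$ such that every member of $\mathcal F$ is within $\varepsilon$ of a ReQU network with at most $N$ nonzero weights and biases, all in $[-1,1]$, and depth at most $\sqrt{\log(1/\varepsilon)}$. The architecture may depend on the member.

The family *has exponent $p$* if both quantities are $\varepsilon^{-p+o(1)}$ as $\varepsilon\to0$.

For small $\varepsilon$ this includes the networks used in [11]. By Lemma A.1, it suffices to bound $\mathcal N$ from above and $\mathcal H$ from below. We abbreviate
$$p_j(r)=\max\Big\{\frac{D-j}{r},\frac{D}{r+1}\Big\},\qquad 0\le j\le D.$$

## 3. Regularity Along Streamlines

### 3.1. Joint Regularity of the Flux

We first show that parameters cause no loss of derivatives.

**Lemma 3.1.** Let $k<r<s$ and $g\in C^s(Z)$. Then $\mathcal Rg$ extends to a field $v$ on $\mathbb R^D$, supported in a fixed ball, with
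$$\|v\|_{C^s}+\|\nabla v\|_{C^r}\le C\|g\|_{C^s}.$$

*Proof.* Normalize $\|g\|_{C^s}=1$ and extend $g$ to $\mathbb R^D$ with compact support. Let $S$ be $\mathcal R$ followed by extension across $\partial\Omega$ by higher order reflection and a cutoff. By (2.1), $S$ is bounded from $C^j$ to $C^j$ and from $C^{j,\beta}$ to $C^{j+1,\beta}$, for $j\le k$ and $0<\beta\le\alpha$. Put $v(\theta,\cdot)=Sg(\theta,\cdot)$.

For a multi-index $m$ with $|m|=k-j$, let $g_m=\partial_\theta^mg$, so that $\partial^m_\theta v=Sg_m$. We have
$$\|g_m(\theta)\|_{C^{j,\alpha}}\le C,\qquad\|g_m(\theta)-g_m(\theta')\|_{C^j}\le C|\theta-\theta'|^\alpha.$$
Since $\min(a,b)^\alpha\le a^{s-r}b^{r-k}$, these bounds imply
$$\|g_m(\theta)-g_m(\theta')\|_{C^{j,s-r}}\le C|\theta-\theta'|^{r-k}.$$
Thus $\theta\mapsto\partial_\theta^mv(\theta,\cdot)$ is bounded in $C^{j+1,\alpha}$, is $\alpha$-Hölder with values in $C^j$, and is $(r-k)$-Hölder with values in $C^{j+1}$. Taking $j=0,\dots,k$ gives both estimates. ∎

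For either path, $t\mapsto\rho_t\in C^s(Z)$ is smooth, and each derivative is bounded uniformly over $\mathcal P$. By the lemma, the same holds for $w_t$ and $\xi_t$.

### 3.2. A Factorization of the Transport Map

The next lemma records the extra derivative along streamlines. It also records that the displacement is small where the flux is small.

**Lemma 3.2.** Let $k<r<s$. For the linear path there is a matrix field $B$ such that
$$\Phi(z)=z+B(z)w(z)\quad\text{on }Z,$$
and $w$, $\nabla w$, $B$ and $(w\cdot\nabla)B$ are bounded in $C^r(\mathbb R^D)$, uniformly over $\mathcal P$.

*Proof.* Extend $w$ by Lemma 3.1 and let $\varphi_\sigma$ be its flow. Extend the densities by extending their logarithms, and put $f=\rho_\nu-\rho_\mu$. Define
$$J_\sigma(z)=\exp\int_0^\sigma f(\varphi_az)\,da,\qquad A(\sigma,z)=\int_0^\sigma\rho_\mu(\varphi_az)J_a(z)\,da.$$
For fixed $z$, let $t(\sigma)$ solve $t'=(\rho_\nu-tf)(\varphi_\sigma z)$ with $t(0)=0$. While $t\in[0,1]$ we have $t'\ge c$, so $t$ reaches $1$ at a time $\tau(z)\le C$. On $Z$ we have $\Phi_{t(\sigma)}(z)=\varphi_\sigma z$, and hence $\Phi(z)=\varphi_{\tau(z)}z$.

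Differentiation shows that $(1-t)J=1-A$. So $\tau$ is the unique solution of $A(\tau,z)=1$, and it is bounded in $C^r$ by the implicit function theorem. The group property of $\varphi$ gives
$$A\big(a+\tau(\varphi_az),z\big)=J_a(z)+A(a,z).$$
Differentiating at $a=0$, we obtain
$$1+w\cdot\nabla\tau=\frac{\rho_\nu(z)}{\rho_\mu(\varphi_\tau z)J_\tau(z)}, \tag{3.1}$$
which is bounded in $C^r$.

The Jacobian $M_\sigma=\nabla\varphi_\sigma$ solves $\partial_\sigma M_\sigma=(\nabla w\circ\varphi_\sigma)M_\sigma$. It is therefore bounded in $C^r$ as a function of $(\sigma,z)$ for bounded $\sigma$. Since $w\circ\varphi_\sigma=M_\sigma w$, the factorization holds with
$$B(z)=\int_0^{\tau(z)}M_\sigma(z)\,d\sigma,$$
and $B$ is bounded in $C^r$. Finally,
$$B(\varphi_az)M_a(z)=\int_a^{a+\tau(\varphi_az)}M_\sigma(z)\,d\sigma.$$
Differentiating at $a=0$ gives
$$(w\cdot\nabla)B=(1+w\cdot\nabla\tau)M_\tau-\mathrm{Id}-B\nabla w.$$
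By (3.1), every term on the right is bounded in $C^r$. ∎

## 4. Approximation with ReQU Networks

We say that a family *costs at most $\delta^{-p}$* if, for all $\delta\in(0,1]$, each member is uniformly within $\delta$ of a network of depth at most $C$ with at most $C\delta^{-p}$ nonzero weights, each of modulus at most $C\delta^{-C}$. By Lemma A.1, this implies $\mathcal N(\varepsilon)\le C\varepsilon^{-p}$ for small $\varepsilon$.

### 4.1. An Extra Derivative in Some Coordinates

**Lemma 4.1.** Let $r>1$ be non-integer, $0\le j\le D$ and $p>p_j(r)$. Consider functions $G$ on $\mathbb R^D$, supported in a fixed ball, such that $G$ and its first derivatives in $j$ given coordinates are bounded in $C^r$ by a fixed constant. This family costs at most $\delta^{-p}$ on $\mathbb R^D$.

*Proof.* Let $Q_a$ be a tensor product spline quasi-interpolant of degree $\lceil r\rceil$ and mesh $2^{-a}$ in the $j$ given coordinates. Let $Q'_b$ be one of mesh $2^{-b}$ in the other coordinates. An operator in no coordinates is the identity. These operators are local and uniformly bounded. On $C^\beta$, for $\beta\le r+1$, their errors are $O(2^{-a\beta})$ and $O(2^{-b\beta})$ respectively [8].

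Put $E_0=Q_0$ and $E_a=Q_a-Q_{a-1}$. Since $Q_b'$ commutes with derivatives in the given coordinates,
$$\|G-Q_nG\|_\infty\le C2^{-n(r+1)},\qquad\|E_a(G-Q'_bG)\|_\infty\le C2^{-a-br}.$$
Let $n$ be the largest integer with $2^{-n(r+1)}\ge\delta$. Let $b(a)\ge0$ be the least integer with $2^{-a-b(a)r}\le\delta$. Then $\sum_{a=0}^nE_aQ'_{b(a)}G$ is within $C(n+1)\delta$ of $G$. The number of B-splines in this sum is at most
$$C\sum_{a=0}^n2^{aj}\,(2^{-a}/\delta)^{(D-j)/r}\le C(n+1)\,\delta^{-p_j(r)},$$
because the terms are monotone in $a$. The coefficients are bounded, and each B-spline is computed exactly by a network of bounded size. The strict inequality $p>p_j(r)$ absorbs the logarithmic factors. ∎

In particular, a fixed smooth function on a compact interval costs at most $\delta^{-p}$ for every $p>0$. We use this for $y\mapsto1/y$.

### 4.2. Flux, Velocity and Transport Map

**Proposition 4.2.** For the linear path, the fluxes, the velocity fields and the Beckmann maps cost at most $\delta^{-p}$ whenever $p>p_d(s)$, $p>p_0(s)$ and $p>p_1(s)$, respectively.

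*Proof.* For the flux, combine Lemmas 3.1 and 4.1 with $r$ close to $s$. For the velocity, approximate $\rho_\nu$ and $\rho_\mu$ by Lemma 4.1 with $j=0$ and use $\xi_t=w/((1-t)\rho_\nu+t\rho_\mu)$.

For the map, fix $r\in(k,s)$ with $p>p_1(r)$ and an accuracy $\varepsilon\le1$. Put
$$\lambda_*=\varepsilon^{1/(r+1)},\qquad\lambda(z)=\max\{|w(z)|,\lambda_*\}.$$
We approximate the matrix $B$ of Lemma 3.2 with pointwise error $C\varepsilon/\lambda(z)$.

*Step 1: a cover.* The function $\lambda$ is uniformly bounded and uniformly Lipschitz. Let $c_0>0$ be small. Vitali's lemma gives points $z_i\in Z$, with $\lambda_i=\lambda(z_i)$, such that the balls of radius $c_0\lambda_i$ about them cover $Z$ and those of radius $c_0\lambda_i/5$ are disjoint. On the ball $U_i$ of radius $2c_0\lambda_i$, the function $\lambda$ is comparable to $\lambda_i$. Hence the $U_i$ have bounded overlap, and $\sum_i\lambda_i^D\le C$.

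*Step 2: local approximation.* Put $\delta_i=\varepsilon\lambda_i^{-r-1}\le1$. We construct a network $B_i$ with at most $C\delta_i^{-p}$ weights such that $|B-B_i|\le C\varepsilon/\lambda_i$ on $U_i$.

Let $P$ be the Taylor polynomial of $B$ of degree $k$ at $z_i$. If $\lambda_i=\lambda_*$, take $B_i=P$. The error is at most $C\lambda_*^r=C\varepsilon/\lambda_*$.

Otherwise $\lambda_i=|w(z_i)|$. On the unit ball define
$$v(y)=\lambda_i^{-1}w(z_i+\lambda_iy),\qquad G(y)=\lambda_i^{-r}(B-P)(z_i+\lambda_iy).$$
Then $|v(0)|=1$, and $v$, $\nabla v$ and $G$ are bounded in $C^r$ independently of $i$. Moreover,
$$(v\cdot\nabla)G(y)=\lambda_i^{-r}R(z_i+\lambda_iy),\qquad R=(w\cdot\nabla)B-(w\cdot\nabla)P.$$
The left side is bounded because $v$ and $\nabla G$ are. Its Hölder seminorm of top order equals that of $R$ on the ball of radius $\lambda_i$, which is bounded by Lemma 3.2. By interpolation, $(v\cdot\nabla)G$ is bounded in $C^r$.

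Rotate the spatial coordinates so that $v(0)=e_1$. Let $\Psi(y)$ be the point reached from $y-y_1e_1$ by following $v$ for time $y_1$, where $y_1=y\cdot e_1$. The differential of $\Psi$ at $0$ is the identity. By the variational equation, $\Psi$ and $\nabla\Psi$ are bounded in $C^r$ near $0$. So $\Psi$ is invertible on a ball whose radius is independent of $i$ and $c_0$. As $\Psi$ preserves the parameter coordinates, $\nabla(\Psi^{-1})=(\nabla\Psi)^{-1}\circ\Psi^{-1}$ is bounded in $C^r$. So is
$$\partial_{y_1}(G\circ\Psi)=\big((v\cdot\nabla)G\big)\circ\Psi.$$

After cutoffs, Lemma 4.1 applies to $\Psi^{-1}$ with $j=d$ and to $G\circ\Psi$ with $j=1$. The latter function is Lipschitz. If $c_0$ is small enough, composing the two networks therefore approximates $G$ within $C\delta_i$ on $\{|y|\le2c_0\}$, using $C\delta_i^{-p}$ weights. Undoing the scaling and adding $P$ gives $B_i$, with error $C\lambda_i^r\delta_i=C\varepsilon/\lambda_i$.

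*Step 3: gluing.* The functions
$$\chi_i(z)=\big(2-|z-z_i|^2/(c_0\lambda_i)^2\big)_+^2$$
are networks of bounded size supported in $U_i$, and $1\le\sum_i\chi_i\le C$ on $Z$. Let $\widetilde B$ be $\sum_i\chi_iB_i$ times an $\varepsilon$-approximation of $1/\sum_i\chi_i$. Then $|B-\widetilde B|\le C\varepsilon/\lambda$ and $|\widetilde B|\le C$ on $Z$. If $\widetilde w$ is an $\varepsilon$-approximation of $w$, it follows that
$$|Bw-\widetilde B\widetilde w|\le|B-\widetilde B|\,|w|+|\widetilde B|\,|w-\widetilde w|\le C\varepsilon.$$
The depth is bounded and the weights are polynomial in $1/\varepsilon$. Since $p(r+1)\ge D$, their number is at most
$$C\varepsilon^{-p}+C\sum_i\delta_i^{-p}=C\varepsilon^{-p}\Big(1+\sum_i\lambda_i^{p(r+1)}\Big)\le C\varepsilon^{-p}.\qquad∎$$

## 5. Lower Bounds

Call $\rho^*\in\mathcal P$ *interior* if $\min\rho^*>\kappa$ and $\|\rho^*\|_{C^s}<K$. The source is an example.

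Fix a nonzero, smooth, radially nonincreasing function $\psi_0$ supported in the unit ball of $\mathbb R^D$, and put $\psi=-\Delta\psi_0$. Write $\psi_0'$ for the radial derivative. For every unit vector $e\in\mathbb R^d$,
$$\ell:=\int_{\mathbb R}\psi(\sigma e)\,d\sigma=-(d-1)\int_{\mathbb R}\frac{\psi_0'(|\sigma|)}{|\sigma|}\,d\sigma>0. \tag{5.1}$$
Let $z_1,\dots,z_M$ have mutual distances at least $3h$, and suppose that the closed balls $O_i$ of radius $h$ about them lie in the interior of $Z$. For $\omega\in\{\pm1\}^M$ set
$$\rho^\omega=\rho^*+\sum_i\omega_ig_i,\qquad g_i(z)=bh^s\psi\big((z-z_i)/h\big). \tag{5.2}$$
The sum has spatial mean zero and $C^s$ norm at most $Cb$. So $\rho^\omega\in\mathcal P$ if $\rho^*$ is interior and $b>0$ is a small fixed number.

### 5.1. Arbitrary Transport Maps and Velocity Fields

The first bound is a standard duality argument; compare [2] for a statistical counterpart.

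**Proposition 5.1.** For each target in $\mathcal P$, choose any measurable map $T:Z\to Z$ that fixes $\theta$ and transports the source to the target for every $\theta$. This family has entropy at least $c\varepsilon^{-p_d(s)}$ for small $\varepsilon$. So does the family of fluxes of the linear path.

*Proof.* Suppose that two targets differ by a smooth function $g$ with support $S$ in the interior of $Z$. For the corresponding maps,
$$\int g^2=\int(g\circ T-g\circ T')\,\rho_\nu\le2K|S|\,\|\nabla g\|_\infty\|T-T'\|_\infty,$$
since the integrand vanishes unless $T$ or $T'$ lies in $S$. For the fluxes,
$$\int g^2=\int(w-w')\cdot\nabla g\le|S|\,\|\nabla g\|_\infty\|w-w'\|_\infty.$$
The family (5.2) with $M\asymp h^{-D}$ thus gives $2^M$ objects at mutual distance at least $ch^{s+1}$.

If $q\ge1$, use also the perturbations $g_i=bh^s\chi((\theta-\theta_i)/h)\Delta u(x)$, with fixed nonzero test functions $\chi$ and $u$ and with $M\asymp h^{-q}$ disjoint supports. Now $\|\nabla g\|_\infty\le Ch^s$, so the distances are at least $ch^s$. ∎

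A path does not determine its velocity, because divergence-free fields can be added to the flux. This freedom does not lower the exponent. The test functions in the proof imitate renormalization for transport equations [9].

**Proposition 5.2.** Let $\Lambda<\infty$. For each target in $\mathcal P$, choose any continuous field $\zeta$ on $[0,1]\times Z$ with $|\zeta|\le\Lambda$ that solves $\dot\rho_t+\nabla\cdot(\rho_t\zeta_t)=0$ in distributions along the linear path. This family has entropy at least $c\varepsilon^{-D/s}$ for small $\varepsilon$.

*Proof.* By continuity the equation holds at $t=1$, and we use only this time. Choose an interior $\rho^*\ne\rho_\nu$ and a cube $Q$ inside $Z$ on which $\rho_\nu-\rho^*\ge c$. Tile $Q$ by $M\asymp h^{-D}$ cubes $Q_i=z_i+h[0,1]^D$.

In this proof, use (5.2) with these cubes and a different profile $\psi\in C_c^\infty((0,1)^D)$. We require that it have spatial mean zero and vanish on a subset of $[0,1]^D$ of measure at most $\eta$, with $\eta$ chosen below. A spatial derivative of a suitable product bump has these properties.

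Fix $\omega$ and write $\rho=\rho^\omega$, $\zeta=\zeta_1^\omega$ and $j=\rho\zeta$. Then $|j|\le K\Lambda$ and $\nabla\cdot j=\rho_\nu-\rho$. Testing against a fixed nonnegative function in $C_c^\infty(Q)$ gives, for small $h$,
$$c\le C\sum_i\Big|\int_{Q_i}j\Big|+Ch.$$
Hence the mean of $j$ has modulus at least $c_1$ on at least $c_1M$ cubes, which we call *active*. The constant $c_1>0$ does not depend on $\psi$. Take $\eta=c_1/(4K\Lambda)$.

Suppose that $\omega'$ differs from $\omega$ on an active cube $Q_i$, and denote its density and field by $\rho'$ and $\zeta'$. On $Q_i$ we have $\rho'-\rho=\pm2g_i$, so
$$\nabla\cdot\big(\rho'(\zeta'-\zeta)\pm2g_i\,j/\rho\big)=\mp2g_i.$$
Put $\tilde j(y)=j(z_i+hy)$. Since $\rho=\rho(z_i)+O(h)$ on $Q_i$, every $\chi\in C_c^\infty((0,1)^D)$ satisfies
$$\Big|\int\psi\,\tilde j\cdot\nabla\chi\Big|\le C_\chi\big(h+h^{-s}\|\zeta'-\zeta\|_\infty\big),\qquad\Big|\int\tilde j\cdot\nabla\chi\Big|\le C_\chi h.$$
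Choose a smooth $\Gamma:\mathbb R\to[0,1]$ that vanishes near $0$ and satisfies $\Gamma(\psi)=1$ outside a subset of the unit cube of measure $2\eta$. For each spatial coordinate $y_m$,
$$\Gamma(\psi)e_m=\psi\,\nabla\big[y_m\Gamma'(\psi)\big]+\nabla\big[y_m\big(\Gamma(\psi)-\psi\Gamma'(\psi)\big)\big].$$
Both brackets are admissible test functions. Therefore
$$\frac{c_1}2=c_1-2\eta K\Lambda\le\Big|\int\Gamma(\psi)\tilde j\Big|\le C\big(h+h^{-s}\|\zeta'-\zeta\|_\infty\big),$$
and $\|\zeta'-\zeta\|_\infty\ge ch^s$.

A set of diameter less than $ch^s$ thus contains the fields of at most $2^{M-c_1M}$ sign vectors. At least $2^{c_1M}$ such sets are needed. ∎

### 5.2. Perturbations of the Beckmann Map

This subsection applies to both paths. Let $\rho_t$, $\xi_t$ and $X_t$ be the path, velocity and flow of an interior reference target $\rho^*$. Put $\beta_t=t/\rho_t$ for the linear path and $\beta_t=t/\rho^*$ for the Fisher–Rao path. For the perturbations (5.2), define
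$$a_i(t,z)=\int_0^t\nabla X_\sigma(z)^{-1}\,(\beta_\sigma g_i\xi_\sigma)(X_\sigma z)\,d\sigma,\qquad Y_t^\omega(z)=\sum_i\omega_ia_i(t,z).$$

**Lemma 5.3.** Let $\eta=\min\{1,s-1\}$. For small $h$, the Beckmann map of $\rho^\omega$ satisfies
$$\big|\Phi^\omega(z)-X_1(z)+\nabla X_1(z)Y_1^\omega(z)\big|\le Ch^{s+1}+Ch^\eta\sup_t|Y^\omega_t(z)|.$$

*Proof.* Let $g=\sum_i\omega_ig_i$. For a Lipschitz function $F$,
$$Fg=\sum_iF(z_i)\omega_ig_i+O(h^{s+1}).$$
The sum is the Laplacian of a compactly supported function with gradient $O(h^{s+1})$. By (2.1),
$$\mathcal R(Fg)=O(h^{s+1}),\qquad\int_\Omega Fg\,dx=O(h^{s+1}). \tag{5.3}$$

For both paths we have
$$\rho_t^\omega=\rho_t(1+\beta_tg)+O(h^{s+1}),\qquad\dot\rho_t^\omega=\dot\rho_t+\partial_t(\rho_t\beta_t)\,g+O(h^{s+1}).$$
For the linear path there is no remainder. For the Fisher–Rao path, write $\rho_t^\omega=\rho_t(1+g/\rho^*)^t/n_t(\theta)$ and expand in $g$, using $g^2=O(h^{s+1})$. By (5.3), the normalizing factor satisfies $n_t=1+O(h^{s+1})$ and $\dot n_t=O(h^{s+1})$.

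Now (5.3) and (2.1) give $w_t^\omega=w_t+O(h^{s+1})$, and so
$$\xi_t^\omega=\xi_t-\beta_tg\,\xi_t+O(h^{s+1}).$$
Let $e_t=\Phi_t^\omega(z)-X_t(z)$. Gronwall's inequality gives $|e_t|\le Ch^s$. Since $\nabla\xi_t$ is $\eta$-Hölder and $|\nabla g|\le Ch^{s-1}$,
$$\dot e_t=\nabla\xi_t(X_tz)\,e_t-(\beta_tg\xi_t)(X_tz)+O\big(h^\eta|e_t|+h^{s+1}\big).$$
Variation of constants yields
$$e_t=-\nabla X_t\,Y_t^\omega+O\big(h^\eta\sup_\sigma|e_\sigma|+h^{s+1}\big).$$
For small $h$ this implies $\sup_t|e_t|\le C\sup_t|Y_t^\omega|+Ch^{s+1}$, and the assertion follows. ∎

Next we choose the reference target.

**Lemma 5.4.** For either path there are an interior target $\rho^*$, a time $t_0\in(0,1)$ and an interior point $z_0$ of $Z$ such that $\xi_{t_0}(z_0)\ne0$ and the trajectory through $z_0$ at time $t_0$ is injective. For the Fisher–Rao path we can also make $\xi_{t_0}(z_0)$ and $\partial_t\xi_{t_0}(z_0)$ linearly independent.

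*Proof.* Assume $0\in\Omega$, and choose $u\in C_c^\infty(\Omega)$ equal to $x_1x_2$ on a ball $Q$ about $0$. Put $V=-\Delta u/\rho_\nu$, and let $\rho^*$ be $\rho_\nu e^{\gamma V}$, normalized for each $\theta$. For small $\gamma>0$ this target is interior.

Both paths satisfy $\dot\rho_t=-\gamma\Delta u+O(\gamma^2)$, and hence $\xi_t=\gamma\nabla u/\rho_\nu+O(\gamma^2)$. Suppose that $z_0=(\theta_0,x_0)$ is fixed with $\nabla u(x_0)\ne0$. Every trajectory through $z_0$ has length $O(\gamma)$, so for small $\gamma$ the function $u$ has positive derivative along it. This proves the first assertion.

For the Fisher–Rao path, fix an interior $\theta_0$. Direct differentiation gives $w_0=\gamma\nabla u$ and $\dot w_0=\gamma^2\nabla v$, where $v$ is independent of $\gamma$ and
$$\Delta v=\rho_\nu\Big(\int_\Omega\rho_\nu V^2\,dx-V^2\Big).$$
This is positive on $Q$, because $V$ vanishes there but not identically.

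Suppose that $\nabla v$ and $\nabla u$ were linearly dependent throughout $Q$. Then $x_1\partial_1v=x_2\partial_2v$, and $\partial_jv=0$ for $j\ge3$. Each $\partial_jv$ would vanish on the $x_j$-axis, giving the contradiction $\Delta v(0)=0$.

So the two gradients are independent at some $x_0\in Q$. Fix this point, then a small $\gamma$, then a small $t_0>0$. The vectors $w_{t_0}(z_0)$ and $\dot w_{t_0}(z_0)$ are independent, and passing from $w_t$ to $\xi_t=w_t/\rho_t$ preserves this. ∎

Fix such a reference, and rotate the spatial coordinates so that $\xi_{t_0}(z_0)$ is a positive multiple of $e_1$. Choose successively a small interval $I$ centred at $t_0$, a small open ball $U$ about $X_{t_0}^{-1}(z_0)$, and a ball $W$ about $z_0$ with $X_{t_0}^{-1}(\overline W)\subset U$. By injectivity and compactness, we can arrange that trajectories from $U$ meet $W$ only during the middle half of $I$. During $I$ their velocity is as close to $\xi_{t_0}(z_0)$ as we wish.

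All balls $O_i$ will lie in $W$. A trajectory from $z\in U$ then spends time $O(h)$ in each $O_i$, and it meets at most $C\varrho/h$ of these balls within any ball of radius $\varrho\ge h$. There are a fixed vector $n\ne0$ and a constant $c'>0$ such that, for $z\in U$,
$$|a_i(t,z)|\le Ch^{s+1},\qquad n\cdot a_i(1,z)\ge ch^{s+1}\ \text{ if the trajectory passes within $c'h$ of }z_i. \tag{5.4}$$
To see the second bound, let $t$ be the time of passage. Trajectories have bounded acceleration, so comparison with a straight line through $z_i$ and (5.1) give
$$a_i(1,z)=bh^{s+1}\Big(\ell\,\beta_t(z_i)\,\nabla X_t(z)^{-1}\frac{\xi_t(z_i)}{|\xi_t(z_i)|}+O(c'+h)\Big).$$
For small $I$ and $U$, the leading vector is close to a fixed nonzero vector $n$.

**Proposition 5.5.** For either path, the Beckmann maps have entropy at least $c\varepsilon^{-(D-1)/s}$ for small $\varepsilon$.

*Proof.* We place a chain of bumps on each of many trajectories. For $y\in\mathbb R^D$ orthogonal to $e_1$, the map $(t,y)\mapsto X_tX_{t_0}^{-1}(z_0+y)$ has invertible differential at $(t_0,0)$. We may assume that it is bi-Lipschitz for $t\in I$ and small $y$. With a large constant $C_0$, put
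$$y_l=X_{t_0}^{-1}(z_0+C_0hl),\qquad z_{l,m}=X_{t_0+C_0hm}(y_l),$$
where $l\in\mathbb Z^D$ is orthogonal to $e_1$, $m\in\mathbb Z$, and $|l|,|m|\le c/h$ with $c$ small. The centres $z_{l,m}$ are $3h$-separated. The trajectory from $y_l$ passes through all centres with first index $l$, and it meets no ball with another first index.

Take signs $\omega_{l,m}=\omega_l$ in (5.2). Then
$$Y_1^\omega(y_l)=\omega_l\sum_ma_{l,m}(1,y_l),$$
and this has modulus at least $ch^s$ by (5.4). The error in Lemma 5.3 is $O(h^{s+\eta})$. So $|\Phi^\omega(y_l)-\Phi^{\omega'}(y_l)|\ge ch^s$ whenever $\omega_l\ne\omega'_l$. There are at least $ch^{1-D}$ independent signs. ∎

**Remark 5.6.** The Beckmann maps are not bounded in $C^{s'}$ for any $s'>s$. Indeed, change one sign above and let $F$ be the difference of the two maps. Then $\|F\|_\infty\le Ch^s$. Comparing $y_l$ with a neighbour gives $\|F\|_{C^1}\ge ch^{s-1}$. By interpolation, $\|F\|_{C^{s'}}\ge ch^{s-s'}$.

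### 5.3. Exact Exponents for the Linear Path

We can now state the first main result.

**Theorem 5.7 (Linear path).** Under Assumptions 2.1, let the target range over $\mathcal P$.

1. The Beckmann fluxes have exponent $\max\{q/s,\ D/(s+1)\}$.
2. The Beckmann velocity fields have exponent $D/s$. Every uniformly bounded choice of continuous velocity fields for the linear path has entropy and network size at least $\varepsilon^{-D/s+o(1)}$.
3. The Beckmann maps have exponent $\max\{(D-1)/s,\ D/(s+1)\}$.
4. Every choice of transport maps has entropy and network size at least $\varepsilon^{-p_d(s)+o(1)}$. The Beckmann maps attain this bound if and only if $s>D-1$.

*Proof.* Proposition 4.2 gives the upper bounds, and Propositions 5.1, 5.2 and 5.5 give the lower bounds. Lemma A.1 transfers each bound between entropy and network size. Since $q<D-1$, the equality $p_1(s)=p_d(s)$ holds exactly when $(D-1)/s\le D/(s+1)$. For non-integer $s$ this means $s>D-1$. ∎

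## 6. General Probability Paths

When the flux depends on time, there are no fixed streamlines. The relevant exponent becomes
$$p_*=\max\Big\{\frac{D-1}{s},\frac{D}{s+1/2}\Big\}.$$

### 6.1. An Upper Bound for All Smooth Paths

A *curve measure* is a signed measure of the form $g\mapsto\int_0^1a(t)g(\gamma(t))\,dt$. Here $\gamma:[0,1]\to Z$ satisfies $|\dot\gamma|,|\ddot\gamma|\le C$, and $|a|\le C|\dot\gamma|$, with a fixed constant $C$.

**Lemma 6.1.** Let $\mathcal M$ be a set of at most $\varepsilon^{-C}$ curve measures. The unit ball of $C^s(Z)$ can be split into at most $\exp(\varepsilon^{-p_*-o(1)})$ classes such that $|\int(g-g')\,dm|\le\varepsilon$ for all $g,g'$ in one class and all $m\in\mathcal M$. The bound is uniform in $\mathcal M$.

*Proof.* Extend $g$ with fixed compact support, and expand it in sufficiently regular, compactly supported orthonormal wavelets [16]. At each dyadic scale $h$ there are $O(h^{-D})$ coefficients. They form a vector $g_h$ of Euclidean norm at most $R=Ch^s$, and their contribution to $g$ is uniformly $O(h^s)$. The scales $h<c\varepsilon^{1/s}$ therefore contribute at most $\varepsilon/2$ to $\int(g-g')\,dm$.

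Let $m_h$ be the vector of integrals of these wavelets against $m$. We claim that
$$|m_h|\le S:=Ch^{(1-D)/2}\log(2/h). \tag{6.1}$$
For any measure $m$,
$$|m_h|^2\le Ch^{-D}\,|m|(Z)\,\max_Q|m|(Q),$$
where $Q$ runs over the wavelet supports. Split a curve measure according to the speed of the curve. The part where $|\dot\gamma|\le\sqrt h$ has mass $O(\sqrt h)$. The part where $v<|\dot\gamma|\le2v$ has mass $O(v)$.

For the latter part, cut $[0,1]$ into $O(1/v)$ intervals on which $\dot\gamma$ varies by at most $v/2$. On each interval that contributes, the velocity has component at least $v/2$ in a fixed direction, so the curve spends time $O(h/v)$ in $Q$. This part thus gives $Q$ mass $O(h/v)$ in total. Each of the $O(\log(2/h))$ parts satisfies $|m|(Z)\max_Q|m|(Q)\le Ch$, which proves (6.1).

Put $\varepsilon'=c\varepsilon/\log(1/\varepsilon)$. At each remaining scale we classify $g_h$ so that its inner products with all $m_h$ vary by at most $2\varepsilon'$ within a class. There are two ways to do so.

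First, rounding the coordinates gives $\exp(Ch^{-D}\log(1/\varepsilon))$ classes.

The second way is the greedy argument used for covering numbers of linear classes; compare [21]. While $|g_h\cdot m_h|>\varepsilon'$ for some $m\in\mathcal M$, subtract $\pm\varepsilon'S^{-2}m_h$ from $g_h$, with the sign of that inner product. Each step lowers $|g_h|^2$ by at least $(\varepsilon'/S)^2$, so there are at most $(RS/\varepsilon')^2$ steps. Classify $g_h$ by its list of steps.

Up to powers of $\log(1/\varepsilon)$, the logarithm of the number of classes at scale $h$ is therefore at most
$$\min\{h^{-D},\ h^{2s+1-D}\varepsilon^{-2}\}.$$
Use the first bound for $h\ge\varepsilon^{1/(s+1/2)}$. On the range $c\varepsilon^{1/s}\le h\le\varepsilon^{1/(s+1/2)}$, the second is monotone, with end values $C\varepsilon^{-(D-1)/s}$ and $\varepsilon^{-D/(s+1/2)}$. Taking the common refinement over all scales proves the lemma. ∎

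The trajectories themselves depend on the path. We therefore locate them by successive refinement.

**Proposition 6.2.** Consider any family of probability paths on $Z$ with a common positive lower bound. Suppose that $t\mapsto\rho_t\in C^s(Z)$ is smooth, with each derivative, including that of order zero, bounded uniformly over the family. Then the Beckmann maps have entropy at most $\varepsilon^{-p_*-o(1)}$.

*Proof.* Fix $\eta>0$. We use piecewise Lagrange interpolation in $t$ of sufficiently high degree, with $O(\varepsilon^{-\eta})$ nodes $t_j$ and basis functions $L_j$. It reproduces the fluxes, and quotients of two paths, with uniform error $O(\varepsilon)$. Also $\sum_j|L_j|\le C$.

Let $L$ be a common Lipschitz bound for the velocities. First split the family into classes within which
$$\|w_t-w'_t\|_\infty\le C\varepsilon,\qquad\operatorname{Lip}(\xi_t-\xi'_t)\le\tfrac12e^{-L}\qquad\text{for all }t.$$
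By Lemmas 3.1, 4.1 and A.1, applied at the nodes, the first condition needs at most $\exp(\varepsilon^{-\eta-p_d(s)-o(1)})$ classes. Here $p_d(s)\le p_*$. The second needs a bounded number of classes, by the Arzelà–Ascoli theorem and $s>1$.

Suppose that the flows in some class have diameter $\delta$, in the uniform norm on $[0,1]\times Z$. Pick a member, with path $\bar\rho$, velocity $\bar\xi$ and flow $\bar X$. For any member put $G_t=\bar\rho_t/\rho_t$. Two members of the class satisfy
$$\xi'_t-\xi_t=(G'_t-G_t)\bar\xi_t+O(\varepsilon).$$
Consequently,
$$E(t,z):=\int_0^t(\xi'_\sigma-\xi_\sigma)(\bar X_\sigma z)\,d\sigma=\sum_j\int_0^tL_j(\sigma)\,(G'_{t_j}-G_{t_j})(\bar X_\sigma z)\,\partial_\sigma\bar X_\sigma z\,d\sigma+O(\varepsilon).$$
Each component of each summand is an integral against a curve measure. Let $(t,z)$ range over an $\varepsilon$-net of polynomial size, and apply Lemma 6.1 with accuracy $\varepsilon^{1+\eta}$ to every $G_{t_j}$. This splits the class into at most $\exp(\varepsilon^{-\eta-(1+\eta)p_*-o(1)})$ subclasses. Within a subclass, $|E|\le C\varepsilon$ on the net. The same holds everywhere, because $E$ is uniformly Lipschitz.

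For two flows $X,X'$ in one subclass, Gronwall's inequality now gives
$$\|X'-X\|_\infty\le e^L\sup_{t,z}\Big|\int_0^t(\xi'_\sigma-\xi_\sigma)(X_\sigma z)\,d\sigma\Big|\le e^L\|E\|_\infty+\tfrac12\|X-\bar X\|_\infty\le C\varepsilon+\frac\delta2.$$
After $O(\log(1/\varepsilon))$ such refinements, all diameters are $O(\varepsilon)$. Since $\eta$ was arbitrary, the assertion follows. ∎

### 6.2. Example: The Fisher–Rao Path

The Fisher–Rao path attains this upper bound. The overlap estimate in the proof follows Córdoba's argument for Kakeya sets in the plane [6].

**Theorem 6.3 (Fisher–Rao path).** Under Assumptions 2.1, let $\mathcal F$ be the family of Beckmann maps of the Fisher–Rao paths with targets in $\mathcal P$. Then
$$\mathcal H(\varepsilon,\mathcal F)=\varepsilon^{-p_*+o(1)},\qquad\mathcal N(\varepsilon,\mathcal F)\ge\varepsilon^{-p_*+o(1)}.$$
The number $p_*$ exceeds the exponent of the maps of the linear path exactly when $s>(D-1)/2$.

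*Proof.* The last assertion follows by comparing the formulas. By Propositions 5.5 and 6.2 and Lemma A.1, it remains to prove the entropy lower bound with exponent $D/(s+\frac12)$.

Use the reference target of Lemma 5.4 and the sets $I,U,W$ chosen after it. Let the centres in (5.2) form a grid of $M\asymp h^{-D}$ points in $W$. Let $E_i$ be the set of $z\in U$ whose trajectory meets $O_i$.

*Step 1: overlaps.* Write $z=(x_1,z^\perp)$ and correspondingly $\xi=(\xi^\parallel,\xi^\perp)$. During $I$, trajectories can be parametrized by $x_1$, and they solve the $C^1$ system
$$\frac{d}{dx_1}(t,z^\perp)=\Big(\frac1{\xi^\parallel},\frac{\xi^\perp}{\xi^\parallel}\Big).$$
By Lemma 5.4, the vector $v=\partial_t(\xi^\perp/\xi^\parallel)(t_0,z_0)$ is nonzero.

Suppose that two solutions differ by $(\delta_1,\delta_2)$ at some value $x_1$. Between $x_1$ and $x_1+\varrho$, their difference changes by $O(|\varrho|(|\delta_1|+|\delta_2|))$. Inserting this into the system shows that, at $x_1+\varrho$, their $z^\perp$-components differ by
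$$\varrho\,\delta_1\,(v+v')+O(|\delta_2|).$$
Here $|v'|\le|v|/2$, provided that $I$ and $U$ were chosen small enough.

If both trajectories meet $O_i$ and $O_j$, their $z^\perp$-components differ by $O(h)$ on the two hyperplanes orthogonal to $e_1$ through $z_i$ and $z_j$. The distance between these hyperplanes is comparable to $|z_i-z_j|$, unless the latter is $O(h)$. In either case, the times at which the trajectories cross the first hyperplane differ by at most $Ch/|z_i-z_j|$.

We may assume that the maps $(t,y)\mapsto X_t^{-1}(z_i+y)$, for $t\in I$ and small $y\perp e_1$, are bi-Lipschitz uniformly in $i$. The image of $I\times\{|y|\le Ch\}$ contains $E_i$. Hence
$$|E_i|\le Ch^{D-1},\qquad|E_i\cap E_j|\le\frac{Ch^D}{|z_i-z_j|}\quad(i\ne j).$$
Counting the balls that one trajectory meets gives, for $\varrho\ge h$,
$$\sum_{j:\,|z_i-z_j|\le\varrho}|E_i\cap E_j|\le C\varrho h^{D-2}.$$
Summing over dyadic distances, we obtain
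$$\sum_j|E_i\cap E_j|^2\le Ch^{2D-2}\log(1/h). \tag{6.2}$$

*Step 2: the Gram matrix.* Put
$$\mathsf G_{ij}=h^{-2s-D-1}\int_Ua_i(1,z)\cdot a_j(1,z)\,dz.$$
For $t$ in a fixed small interval about $t_0$ and $|y|\le c'h$, the point $X_t^{-1}(z_i+y)$ lies in $U$. So the lower bound in (5.4) holds on a set of measure at least $ch^{D-1}$, and $\operatorname{tr}\mathsf G\ge c_2M$ for some $c_2>0$. The upper bound in (5.4) gives $|\mathsf G_{ij}|\le Ch^{1-D}|E_i\cap E_j|$. By (6.2),
$$\operatorname{tr}\mathsf G^2\le CM\log(1/h).$$

Let $\Pi$ be the orthogonal projection onto the eigenvectors with eigenvalue at least $c_2/2$, and let $m$ be its rank. The Cauchy–Schwarz inequality gives $c_2M/2\le(m\operatorname{tr}\mathsf G^2)^{1/2}$. Thus
$$m\ge\frac{ch^{-D}}{\log(1/h)},\qquad\|Y_1^\omega-Y_1^{\omega'}\|_{L^2(U)}^2\ge ch^{2s+D+1}|\Pi(\omega-\omega')|^2. \tag{6.3}$$

*Step 3: random signs.* Let $\omega$ be uniformly distributed. For $z\in U$, the sum $Y_t^\omega(z)$ has $O(1/h)$ nonzero terms, each of size $O(h^{s+1})$. It is also uniformly Hölder continuous in $(t,z)$. Hoeffding's inequality and a union bound over a net of polynomial size show that, for small $h$,
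$$\sup_{t,\ z\in U}|Y_t^\omega(z)|\le h^{s+1/2}\log(1/h) \tag{6.4}$$
with probability at least $1/2$.

The small ball inequality of Rudelson and Vershynin [19, Corollary 2.4], applied to a projection of rank $m$, states that
$$\mathbb P\big(|\Pi\omega-y|<\tfrac12\sqrt m\big)\le2e^{-cm}\quad\text{for every }y.$$
Take a maximal set of sign vectors that satisfy (6.4) and have $\frac12\sqrt m$-separated projections. It has at least $e^{cm}/4$ elements. By (6.3), the corresponding functions $Y_1^\omega$ are separated in $L^2(U)$ by at least
$$\varepsilon_h=c\,h^{s+1/2}/\sqrt{\log(1/h)}.$$
By (6.4), the error in Lemma 5.3 is $o(\varepsilon_h)$ on $U$. Since $\nabla X_1$ has a bounded inverse, the maps $\Phi^\omega$ are $c\varepsilon_h$-separated in the uniform norm. The entropy at this scale is therefore at least $ch^{-D}/\log(1/h)$, as required. ∎

## 7. Conclusion

The uniform approximation exponent of [11] for the velocity field of the linear path can be lowered to $D/s$. It cannot be lowered further by any uniformly bounded choice of continuous fields for that path. The transport map is always cheaper than its velocity field, and for $s>D-1$ it is as cheap as a transport map can be. The choice of path matters: for $s>(D-1)/2$, the Fisher–Rao map contains polynomially more information than the map of the linear path.

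Our velocity bound concerns approximation of the field itself. It does not exclude a smaller network whose flow approximates the map. We also make no claim about finding the networks by training.

For the Fisher–Rao maps we have determined the entropy exponent, but for networks we know only that the exponent lies between $p_*$ and the value $D/s$ given by Hölder regularity. Closing this gap, identifying the factors $\varepsilon^{o(1)}$, and treating $s\le1$ remain open.

## References

1. S. Agmon, A. Douglis, L. Nirenberg, *Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions I*, Comm. Pure Appl. Math. 12 (1959).
2. S. Balakrishnan, *The fundamental limits of valid transport map estimation*, arXiv:2606.30574.
3. D. Belomestny, A. Naumov, N. Puchkin, S. Samsonov, *Simultaneous approximation of a smooth function and its derivatives by deep neural networks with piecewise-polynomial activations*, Neural Networks 161 (2023).
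4. H. Bölcskei, P. Grohs, G. Kutyniok, P. Petersen, *Optimal approximation with sparsely connected deep neural networks*, SIAM J. Math. Data Sci. 1 (2019).
5. L. Caffarelli, *Boundary regularity of maps with convex potentials II*, Ann. of Math. 144 (1996).
6. A. Córdoba, *The Kakeya maximal function and the spherical summation multipliers*, Amer. J. Math. 99 (1977).
7. B. Dacorogna, J. Moser, *On a partial differential equation involving the Jacobian determinant*, Ann. Inst. H. Poincaré Anal. Non Linéaire 7 (1990).
8. R. DeVore, G. Lorentz, *Constructive Approximation*, Springer, 1993.
9. R. DiPerna, P.-L. Lions, *Ordinary differential equations, transport theory and Sobolev spaces*, Invent. Math. 98 (1989).
10. D. Dũng, V. Temlyakov, T. Ullrich, *Hyperbolic Cross Approximation*, Birkhäuser, 2018.
11. H. Gottschalk, T. J. Riedlinger, *Regularity of solutions to Beckmann's parametric optimal transport*, arXiv:2603.19755.
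12. V. Koltchinskii, L. Sakhanenko, S. Cai, *Integral curves of noisy vector fields and statistical problems in diffusion tensor imaging*, Ann. Statist. 35 (2007).
13. Lee Cheuk-Kit et al., *Beckmann transport models: from autonomous flows to one-step maps*, arXiv:2608.01692.
14. E. Le Pennec, S. Mallat, *Sparse geometric image representations with bandelets*, IEEE Trans. Image Process. 14 (2005).
15. G. Mena, A. K. Kuchibhotla, L. Wasserman, *Statistical properties of rectified flow*, preprint, 2025.
16. Y. Meyer, *Wavelets and Operators*, Cambridge University Press, 1992.
17. J. Moser, *On the volume elements on a manifold*, Trans. Amer. Math. Soc. 120 (1965).
18. F. Natterer, *The Mathematics of Computerized Tomography*, Teubner and Wiley, 1986.
19. M. Rudelson, R. Vershynin, *Hanson–Wright inequality and sub-gaussian concentration*, Electron. Commun. Probab. 18 (2013).
20. S. Wang, Y. Marzouk, *On minimax density estimation via measure transport*, arXiv:2207.10231.
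21. T. Zhang, *Covering number bounds of certain regularized linear function classes*, J. Mach. Learn. Res. 2 (2002).
22. *Transformation paths in residual networks and neural flows*, arXiv:2612.41614.

## Appendix A. Elementary Facts on ReQU Networks

A ReQU network alternates affine maps with the componentwise activation $t_+^2$. Its depth is the number of hidden layers. The identities
$$t^2=t_+^2+(-t)_+^2,\qquad 4ab=(a+b)^2-(a-b)^2$$
realize products and the identity with boundedly many weights in $[-1,1]$. Since $t_+^m=t^{m-2}t_+^2$, tensor product B-splines of any fixed degree $m\ge2$ are computed exactly by networks of bounded size; compare [3]. For networks of bounded depth and bounded input and output dimension, sizes add up to a constant factor under sums, products and compositions.

The second part of the next lemma is the usual counting argument; compare [4].

**Lemma A.1.** Let $\mathcal F$ be a family of functions on a fixed bounded set.

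1. If $\mathcal F$ costs at most $\delta^{-p}$ with $p>0$, then $\mathcal N(\varepsilon,\mathcal F)\le C\varepsilon^{-p}$ for small $\varepsilon$.
2. If $\mathcal N(\varepsilon,\mathcal F)\le N$ with $N\ge2$, then $\mathcal H(4\varepsilon,\mathcal F)\le\varepsilon^{-o(1)}N\log N$.

*Proof.* (1) Let a network of bounded depth $L$ compute $F$ with weights of modulus at most $R=2^{2^j}$, where $j=O(\log\log(1/\varepsilon))$. Divide each matrix by $R$, and divide the bias of the $l$-th affine map by $R^{2^l-1}$. The new weights lie in $[-1,1]$. By homogeneity of the activation, the new network computes $R^{-m}F$ with $m=2^{L+1}-1$. The constant $R^m$ is obtained from $2=1+1$ by $j$ squarings and a bounded number of products. Multiplying by it restores $F$, with $O(j)$ additional layers and weights.

(2) Let $L\le\sqrt{\log(1/\varepsilon)}$ be the depth. After idle neurons are deleted, each layer has at most $N$ neurons, so there are at most $(CLN^2)^N$ patterns of nonzero weights. By induction over the layers, the output is Lipschitz in the weights with constant $(CN)^{C2^L}$, uniformly on the bounded domain. Round the weights so that the output changes by at most $\varepsilon$. This gives
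$$\mathcal H(4\varepsilon,\mathcal F)\le C2^LN\log(N/\varepsilon),$$
and $2^L=\varepsilon^{-o(1)}$. ∎
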